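\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib,notitlepage,a4paper]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\I{{\mathbb{I}}}
\def\us{{\underline{\sigma}}}
\def\KL{{\rm KL}}

\begin{document}

\title{Subextensive biases and the power of Simulated Annealing\\ on random regular Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bias added to the energy of a random Constraint Satisfaction Problem with $N$ variables can improve the performance of Simulated Annealing (SA). We characterize the best possible improvement when SA runs for a polynomial time and the bias is a sum of terms of range $O(\ln\ln N)$, each computed from its own neighborhood. Consider the bicoloring of random $l$-regular $k$-uniform hypergraphs, $k,l\ge3$, with either $k\le4$ or $l\ge C_02^k$; at large $k$ this covers the whole clustered phase. We prove that a biased SA reaches zero energy density if and only if some polynomial-time algorithm with $N+o(N)$ bits of memory does. Moreover the bias can be chosen uniformly $o(N)$, so that it changes no free-energy density and no extensive barrier. In the same range of parameters we show that every solution, frozen or not, can be reached from almost every configuration along a path on which the energy never rises by more than $o(N)$. The equivalence also holds for random regular XORSAT, where it implies that a subextensive bias brings SA to zero energy density for all $3\le l\le k$. The biases are engineered, and the running times are polynomials of high degree.
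\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A random Constraint Satisfaction Problem (CSP) often has solutions at densities of constraints far above those at which known algorithms find them. The bicoloring of random $k$-uniform hypergraphs is a convenient example. When $k$ is large and each variable takes part in $l$ constraints, solutions exist up to $l\simeq2^{k-1}k\ln2$, whereas the typical ones split into clusters and acquire frozen variables already at $l\simeq2^{k-1}\ln k$~\cite{KMRSZ,ACO}. For this family of problems efficient algorithms are known only on the lower of the two scales~\cite{CO}.

Budzynski, Ricci-Tersenghi and Semerjian~\cite{BRS} proposed to attack this gap by modifying the landscape on which a standard algorithm runs. They reweight the constraints that are close to being violated. The cavity method then predicts that clustering is delayed for $k=4,5,6$, and Simulated Annealing (SA) is observed to improve. Interactions of larger range improve the third term in the large $k$ expansion of the clustering threshold~\cite{BS}. Related biases were studied in~\cite{Baldassi,BDSZ}, and biased measures have been put forward as a description of the heuristics that work beyond clustering~\cite{CR}. The question behind these works is how much of the gap a well-chosen bias can close.

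The answer may depend on the time that SA is given. The threshold of SA is defined in~\cite{BRS} by allowing $N^c$ sweeps for any constant $c$, but the study is then restricted to a bounded number of sweeps. Later simulations indicate that the threshold does change with the time scaling~\cite{Angelini}. Hardness results based on the overlap gap property apply to stable algorithms~\cite{Gamarnik,BH}, a class that is not known to contain long Monte Carlo runs.

In this paper we treat the polynomial time scale, for biases whose range grows as $\ln\ln N$. SA stores nothing but the current configuration, so it cannot beat the best polynomial-time algorithm with $N+o(N)$ bits of memory. We show that this is its only limitation, for random regular XORSAT, and for reaching zero energy density in random regular bicoloring with $k\le4$ or $l\ge C_02^k$. The class of algorithms in question contains WalkSAT and focused Metropolis search run for any polynomial time, so nothing is gained by giving up detailed balance. Furthermore a bias of total size $o(N)$ is enough. Such a bias leaves every free-energy density unchanged, yet on XORSAT it takes SA to zero energy density in a phase where the solutions are isolated from one another.

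The proof has two parts. The first one turns into a landscape any algorithm whose energy never rises by an extensive amount. It builds on classical ideas: the encoding of computations in local search~\cite{JPY}, Bennett's Brownian computer, which may wander backwards among the predecessors of its state~\cite{Bennett}, and the energy-carrying demon of Creutz~\cite{Creutz}. Here the machine must assemble itself from a random configuration, use no other memory than the spins of the problem, and cost $o(N)$ in energy. The second part is geometric, and shows that every solution can be approached without an extensive rise. It gives a rigorous form to the view that the barriers in these problems are entropic~\cite{BRScar}. Our paths differ from the canyons of~\cite{ZK}, which are the states that an unbiased annealing follows.

Section~\ref{sec_def} contains the definitions and the statements. Section~\ref{sec_sim} constructs the landscape. The descending paths are obtained in Sec.~\ref{sec_small} for XORSAT and small $k$, and in Sec.~\ref{sec_large} for large $k$. Consequences and limitations are discussed in Sec.~\ref{sec_disc}.

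\section{Definition of the model and main results}
\label{sec_def}

\subsection{Definition of the model}

Fix $k,l\ge3$, let $N$ be a multiple of $k$, and set $M=lN/k$. There are $N$ spins $\sigma_i=\pm1$ with $l$ slots each, and $M$ constraints with $k$ slots each. Both families of slots are numbered consecutively from $1$ to $lN$. The slot $s$ of the constraints is attached to the slot $\pi(s)$ of the variables, where $\pi$ is a uniformly random permutation. In the bicoloring problem a constraint is violated if its $k$ spins are equal. In XORSAT it is violated if their product differs from a sign, drawn uniformly and independently for each constraint. The energy $U(\us)$ is the number of violated constraints. We view spins as bits when convenient.

Asymptotic notations refer to $N\to\infty$ at fixed $k$ and $l$, and w.h.p.\ means with probability tending to one. Two variables are at distance one if they share a constraint. We use the following standard properties of the ensemble. W.h.p.\ the hypergraph is connected, every ball of radius $\sqrt{\ln N}$ contains at most one cycle, and all but $o(N)$ balls of radius two contain none. In particular a ball of radius $\rho\le\sqrt{\ln N}$ has between $2^\rho$ and $(kl)^\rho$ variables, and constraints with a repeated variable contribute only to $o(N)$ error terms.

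By \emph{concentration} we mean the bounded differences inequality~\cite{McD}. Let a function of $O(N)$ independent variables, or of a uniform permutation of $N$ objects, change by $O(1)$ when one variable is modified or one transposition is applied. Then it lies within $N^{3/5}$ of its mean, except with a probability smaller than any power of $1/N$.

\subsection{Biased annealing and in-place algorithms}

We use the schedule of~\cite{BRS}, with an arbitrary constant $T_{\rm max}>0$. SA starts from a uniformly random configuration. For $j=0,\dots,\tau$ it performs $N$ Metropolis steps at temperature $T=T_{\rm max}(1-j/\tau)$. A step proposes to flip a uniformly chosen spin and accepts with probability $\min(1,e^{-\Delta H/T})$, where
\begin{equation}
H(\us)=U(\us)+B(\us) \ .
\end{equation}
At $T=0$ the flip is accepted if and only if $\Delta H\le0$. We take $\tau=N^c$ for a constant $c$, and the output is the final configuration. Unlike in~\cite{BRS}, the bias $B$ is cooled together with $U$.

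Let $\xi$ be a read-only string of polynomially many fair bits, independent of the instance. A bias is \emph{local} if $B=\sum_ib_i$, where $b_i$ is computed from $\xi$ and from the ball of radius $O(\ln\ln N)$ around $i$, with its numbering, signs and spins. One procedure must compute all the terms, in polynomial time and polylogarithmic memory. A bias is \emph{negligible} if w.h.p.
\begin{equation}
\max_{\us}|B(\us)|=o(N) \ .
\end{equation}
A negligible bias changes $\frac1N\ln\sum_{\us\in S}e^{-\beta H(\us)}$ by $o(1)$ for every fixed $\beta$, uniformly over the sets $S$ of configurations. It therefore preserves free-energy densities and extensive barriers. It may change the rates of individual flips very strongly.

An \emph{in-place algorithm} is a polynomial-time Turing machine with two-way read-only access to the instance and to $\xi$, and with a binary work tape of length $N+o(N)$, initially blank. The first $N$ bits of the tape are its current configuration, and the last configuration is its output. Algorithms and biases may be given $O(\ln N)$ bits that depend on $N$ alone. A procedure \emph{reaches the energy density $u$} if w.h.p.\ its output satisfies $U\le uN+o(N)$. For $u=0$ this is the energy criterion of~\cite{BRS}.

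\subsection{Main results}

There is an absolute constant $C_0$ for which the following statements hold.

\begin{theorem}
\label{th_main}
Let $k,l\ge3$, and consider either the bicoloring problem with $u=0$ and with $k\le4$ or $l\ge C_02^k$, or XORSAT with any $u\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some in-place algorithm reaches $u$.
\item[(ii)] For some local bias and some $c$, SA with $\tau=N^c$ reaches $u$.
\item[(iii)] For some negligible local bias and some $c$, SA with $\tau=N^c$ reaches $u$.
\end{enumerate}
The equivalence of (i) and (ii) holds in both problems for all $k,l\ge3$ and all $u$.
\end{theorem}

The \emph{rise} of a sequence of energies $(E_t)$ is $\max_{s\le t}(E_t-E_s)$.

\begin{theorem}
\label{th_paths}
Consider the bicoloring problem with $k,l\ge3$, and with $k\le4$ or $l\ge C_02^k$. There is a sequence $\varepsilon_N\to0$ such that w.h.p.\ the following holds for every solution $y$. From all but a fraction $\varepsilon_N$ of the configurations, there is a path of single spin flips that ends at $y$ and along which the rise of $U$ is at most $\varepsilon_NN$.
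\end{theorem}

\begin{corollary}
\label{cor_xor}
For XORSAT with $3\le l\le k$ there are a negligible local bias and a constant $c$ such that SA with $\tau=N^c$ reaches zero energy density.
\end{corollary}

For $3\le l<k$ the distance between two distinct solutions of XORSAT is w.h.p.\ linear in $N$~\cite{Gallager}, so the corollary concerns a completely frozen phase.

In Theorem~\ref{th_main}, (iii) trivially implies (ii). Also (ii) implies (i): SA can be simulated with $N$ bits for the spins and polylogarithmic additional memory, the transition probabilities being computed to accuracy $N^{-c-3}$. The rest of the paper proves the converse implications.

\section{From descending algorithms to biased landscapes}
\label{sec_sim}

A \emph{descending algorithm} is defined as an in-place algorithm, with two differences. Its initial configuration is uniformly random, read from $\xi$, and w.h.p.\ the rise of $U$ along its successive configurations is $o(N)$.

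\begin{proposition}
\label{prop_sim}
In both problems and for all $k,l\ge3$, if a descending algorithm reaches $u$, then so does SA with some negligible local bias and $\tau=N^c$, for every large enough $c$.
\end{proposition}

\subsection{Making room and storing energy}

Choose $\eta=\eta_N\to0$ with $\eta\ge(\ln N)^{-1/2}$ and $\eta N$ a multiple of $k$, and set $N'=(1-3\eta)N$. We let $\eta$ decrease so slowly that, at size $N'$, the algorithm uses at most $N'+\eta N$ bits and has w.h.p.\ a rise at most $\eta N$. The first $N'$ variables are called \emph{main}. They are followed by three groups of $\eta N$ variables, called \emph{spare}, \emph{battery} and \emph{control}. The main, spare and battery bits form the \emph{data} $x$.

Define a reduced instance on the main variables and the first $lN'/k$ constraints. It keeps the signs, and attaches the slot $s\le lN'$ to the first of $\pi(s),\pi^2(s),\dots$ that is at most $lN'$. This permutation is uniform, and differs from $\pi$ in at most $3l\eta N$ points. Let $U'$ be the energy of the reduced instance. Let $U^\circ$ count the violated constraints of the original instance that involve only main variables. Then
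\begin{equation}
-3l\eta N\le U^\circ-U'\le l\eta N \ ,\qquad 0\le U-U^\circ\le3l\eta N \ .
\label{eq_compare}
\end{equation}
A battery bit equal to $1$ is said to be charged, and we set
\begin{equation}
V(x)=U^\circ(x)+15l\times(\text{number of charged bits}) \ .
\end{equation}
Thus $|V-U|=O(\eta N)$ for all configurations.

Consider the following \emph{program}, started from arbitrary data. It clears the spare bits, and overwrites the main bits one by one with the initial configuration of the algorithm. It then runs the algorithm on the reduced instance, with the main and spare bits as its tape. Throughout, it keeps track of the running minimum $U^\circ_{\rm min}$ of $U^\circ$. After each flip of a main bit it flips at most one battery bit, so that the number of charged bits equals its initial value minus $\lfloor(U^\circ-U^\circ_{\rm min})/15l\rfloor$. It halts if this is impossible.

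\begin{lemma}
\label{lem_program}
Let $x^0$ be uniformly random. W.h.p., for every $x$ within Hamming distance $N/\ln N$ of $x^0$, the rise of $V$ along the run started from $x$ is at most $17l$, and the run ends with $U\le uN+o(N)$ whatever the control bits are.
\end{lemma}

\begin{proof}
During the overwriting, the main bits are within distance $N/\ln N$ of one of $N'+1$ uniformly distributed configurations that do not depend on $x$. By concentration $U'$ varies by $O(N/\ln N)$ in this stage. Afterwards the main bits evolve independently of $x$. The rise of $U'$ is thus at most $2\eta N$, and that of $U^\circ$ is at most $5l\eta N$ by (\ref{eq_compare}). The program needs at most $\eta N/3$ charged bits, and it has $(\frac12-o(1))\eta N$ of them. Up to an additive constant, $V-U^\circ_{\rm min}$ always lies in $[-l,16l]$, which bounds the rise of $V$. The final energy follows from (\ref{eq_compare}).
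\end{proof}

Apart from the data, the program needs a state $q$ of $O(\ln N)$ bits, with initial value $q_0$. We split it into at most $N^{c_1}$ elementary steps of the following form. The state designates a variable. The step reads the instance and the data in the ball of radius one around this variable, may flip it if it is a data bit, and updates $q$. A constraint is located by scanning the variables.

\subsection{Cells and tokens}

Set $r=\lceil5\log_2\ln N\rceil$ and $R=\lceil1+6\log_2(kl)\rceil r$. A variable is a \emph{center} if its index is the smallest in its ball of radius $2r$. Each variable joins the \emph{cell} of its nearest center, ties being broken by index. A cell contains the ball of radius $r$ around its center, so there are at most $N/\ln^5N$ cells. Two cells are \emph{adjacent} if a constraint meets both. The graph of cells is connected.

\begin{lemma}
W.h.p.\ every variable is within distance $R$ of a center, and every cell contains at least $\ln^4N$ control variables.
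\end{lemma}

\begin{proof}
Given the unlabelled hypergraph, the indices are assigned uniformly at random. A ball of radius $R$ contains at least $2^R(kl)^{-4r}$ variables at mutual distances larger than $4r$. They are centers independently, each with probability at least $(kl)^{-2r}$. The ball has thus no center with probability at most $\exp(-2^R(kl)^{-6r})\le\exp(-\ln^5N)$. The number of control variables in a ball of radius $r$ is hypergeometric with mean at least $\ln^{9/2}N$. The Chernoff bound and a union bound conclude.
\end{proof}

We work on this event. The cells near a given variable can then be determined from its ball of radius $O(R)$. Terms of the bias for which this determination fails are set to zero.

The program will be executed by a head that walks on the graph of cells. Set $t_0=N^3+1$ and $t_1=t_0+N^{c_1+5}$. The head is described by a \emph{token} $s=(t,c,q,e,\varrho)$, which consists of a time $0\le t\le t_1$, a cell $c$, a state $q$, an integer $0\le e\le17l$ and a \emph{receipt} $\varrho$. The receipt is either empty or a triple $(i,v,z)$, with $i$ a data variable in $c$ or in an adjacent cell, and $v,z$ two bits. For $t\le t_0$ the only token allowed is $s_t=(t,c_*,q_0,0,\emptyset)$, where $c_*$ is the cell of the variable~$1$.

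Define a map $\Phi(s,x)=(s',x')$ that increases the time by one. For $t<t_0$ it is $\Phi(s_t,x)=(s_{t+1},x)$. For $t\ge t_0$ it is given by the following rules.
\begin{itemize}
\item If the variable designated by $q$ lies in $c$, one step of the program yields $(q',x')$. Otherwise, or if the program has halted, $(q',x')=(q,x)$.
\item The new value of $e$ is $e'=\max(0,e+V(x')-V(x))$.
\item If a bit $i$ was flipped, then $\varrho'=(i,x_i',z)$, where $z$ is the parity of the other data bits of $c$. Otherwise $\varrho'$ is empty.
\item An integer between $1$ and $2^{\lceil\log_2N\rceil}$ is read from a part of $\xi$ reserved for the time $t$. If it is the center of a cell adjacent to $c$, this cell is $c'$. Otherwise $c'=c$.
\end{itemize}
The map is undefined if $t=t_1$ or if $e'$ would exceed $17l$. Whenever it is defined,
\begin{equation}
V(x')-e'\le V(x)-e \ .
\label{eq_monotone}
\end{equation}
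Every orbit is finite, and we write $\Phi^\infty(s,x)$ for its last point.

After time $t_0$ the head follows a symmetric random walk that does not depend on the data. Its expected hitting times are at most $2N^3$, so w.h.p.\ each of its $N^{c_1}$ successive blocks of $N^5$ steps visits all the cells. Along the orbit of $(s_0,x)$, the number $e$ is the excess of $V$ over its running minimum. Hence, for all the $x$ of Lemma~\ref{lem_program}, the data in $\Phi^\infty(s_0,x)$ are those at the end of the program.

\subsection{The landscape}

Write tokens as binary strings of a common length $w/2$, with $4\log_2N\le w=O(\ln N)$, and replace each bit $b$ by $(b,b,1-b,1-b)$. The resulting codewords have exactly $w$ ones. Any $w-1$ of these ones determine the codeword.

In each cell we use the first $7w+1$ control variables to form three \emph{registers} of $2w$ bits, numbered modulo~$3$, a \emph{switch} of $w$ bits, and a \emph{check bit}. The function $H$ will not depend on the other control variables. A cell is \emph{on} if its switch has only ones, and \emph{off} otherwise. Its \emph{parity holds} if its check bit is the sum of its data bits modulo~$2$. A codeword counts as the token $(t,c,\dots)$ only when it is in the register $t\bmod3$ of the cell $c$.

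The contents of a family of registers, together with the data $x$, form a \emph{pattern} in the three cases below. Registers that are not mentioned must be blank, and those of cells that are off are regarded as blank. Each pattern has a \emph{state} $(\bar s,\bar x)$ and a \emph{phase} $\varphi$.
\begin{itemize}
\item \emph{Writing.} There is one token $s$. If $\Phi(s,x)=(s',x')$ is defined, the register of $s'$ may contain any $j<w$ of the ones of $s'$; otherwise $j=0$. The state is $(s,x)$ and $\varphi=-j$.
\item \emph{Flipping.} There are two tokens $s,s'$, and $\Phi(s,x^-)=(s',x^+)$. If the receipt of $s'$ is empty, $x^\pm=x$. If it is $(i,v,z)$, then $x^+$ and $x^-$ are $x$ with the bit $i$ set to $v$ and to $1-v$, and the cell of $s$ is called \emph{exempt}. The state is $(s',x^+)$, and
\[
\varphi=w+2\,\I[x\ne x^+]+\I[\text{the parity of the cell of $s$ fails}] \ .
\]
\item \emph{Erasing.} There is one token $s=(t,c,\dots)$, whose receipt is empty or is a triple $(i,v,z)$ with $x_i=v$. One register of number $t-1$, in $c$ or in an adjacent cell, contains an arbitrary word with $j$ ones, $1\le j<w$. The state is $(s,x)$ and $\varphi=j$.
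\end{itemize}
A configuration is \emph{legal} if all the cells are on, the family of all the registers forms a pattern, and the parity holds in every cell that is not exempt.

These conditions are enforced locally. A cell \emph{sees} its own registers and those of the adjacent cells. A cell that is on is \emph{faulty} in two cases: if it has a non-blank register and does not see a pattern, or if its parity fails and it is not exempt in a pattern that it sees. Set $\Lambda=\lceil\ln^2N\rceil$ and $\gamma=1/(3wt_1)$. For a cell that is on, $W_c$ is $\Lambda\,\I[c\text{ is faulty}]$, to which we add
\begin{equation}
V(\bar x)-V(x)-\bar e+\gamma(\varphi-3w\bar t\,)
\label{eq_small}
\end{equation}
if $c$ sees a pattern whose token $\bar s$ lies in $c$. Here $\bar t$ and $\bar e$ are the entries of $\bar s$. The quantity (\ref{eq_small}) is $O(1)$.

For a cell that is off, let $a_c<w$ be the number of ones in its switch. The \emph{initial content} of its registers is blank, except that $c_*$ should contain $s_0$. Let $\epsilon_c$ be the Hamming distance of the registers from their initial content, plus one if the parity fails. We set
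\begin{equation}
W_c=\Lambda(w-a_c)\quad\text{if }\epsilon_c=0 \ ,\qquad W_c=\Lambda(w+a_c+\epsilon_c)\quad\text{if }\epsilon_c>0 \ .
\label{eq_off}
\end{equation}
The landscape is $H=V+\sum_cW_c$. Since $|W_c|=O(\ln^3N)$, the bias $B=H-U$ is local and satisfies $|B|=O(\eta N+N/\ln^2N)$. It is therefore negligible. On legal configurations
\begin{equation}
H=V(\bar x)-\bar e+\gamma(\varphi-3w\bar t\,) \ .
\label{eq_Hlegal}
\end{equation}
A legal configuration is \emph{terminal} if its pattern is a writing one and $\Phi$ is undefined on its state.

\begin{lemma}
\label{lem_landscape}
For large $N$ the following properties hold.
\begin{enumerate}
\item[(a)] A flip from a legal configuration either leads to a legal one or increases $H$ by at least $\Lambda/2$.
\item[(b)] Two legal configurations that differ by one flip have the same $\Phi^\infty(\bar s,\bar x)$.
\item[(c)] From every legal configuration that is not terminal, some flip strictly decreases $H$.
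\end{enumerate}
\end{lemma}

\begin{proof}
(a) Turning a cell off or creating a faulty cell costs at least $\Lambda-O(1)$. Suppose that neither happens. The non-blank registers were in at most two adjacent cells, and the flip may have placed a single one in a third cell. This third cell is not faulty, so it sees a token, which lies in one of the first two. In all cases some cell with a non-blank register sees all the non-blank registers. They form a pattern, because this cell is not faulty. The absence of faults also gives the condition on the parities.

(b) Between writing and erasing patterns no data bit can change, because of the parities, and the token cannot change either. The state is thus the same.

Between two flipping patterns the tokens are the same. A data bit outside an exempt cell cannot change. Inside it, changing a bit other than $i$ would contradict the entry $z$ of the receipt. So $x^+$ and the state are the same.

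Suppose that the flip completes a second token. If it starts from an erasing pattern, the register numbers show that the existing token is the later one, $s'$. The condition on its receipt gives $x=x^+$, so the state is unchanged. If it starts from a writing pattern with state $(s,x)$, the $w-1$ ones already written force the new token to be that of $\Phi(s,x)$. Its receipt gives $x=x^-$, so the new state is $\Phi(s,x)$.

(c) We use (\ref{eq_Hlegal}). In an erasing pattern, erase a one of the incomplete word. In a flipping pattern, flip the bit $i$ if $x\ne x^+$; otherwise correct the check bit if the parity fails; otherwise erase a one of $s$. In a writing pattern with $j<w-1$, write a further one of $s'$. All these moves keep the state and decrease $\varphi$. If $j=w-1$, complete $s'$. Then $\bar t$ increases by one and $\varphi$ by at most $2w+1$, while $V(\bar x)-\bar e$ does not increase by (\ref{eq_monotone}).
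\end{proof}

\subsection{The annealing dynamics}

We can now prove Proposition~\ref{prop_sim}. The number of Metropolis steps is polynomial and $T\le T_{\rm max}$, so w.h.p.\ no move that increases $H$ by $\Lambda/2$ or more is ever accepted. We assume this from now on. Let $x^0$ be the initial data.

\emph{Assembly.} Initially, w.h.p., $a_c\le w-2$ in every cell. By (\ref{eq_off}) the only moves that affect a cell that is off are to decrease $\epsilon_c$, to decrease $a_c$ while $\epsilon_c>0$, and to increase $a_c$ once $\epsilon_c=0$. A cell therefore turns on with its initial content and a correct parity, after at most one flip of a data bit.

Until $c_*$ is on, the cells that are on remain blank and keep their data, since any change would create a fault. Afterwards the argument of Lemma~\ref{lem_landscape}(a) applies to the cells that are on. During the first $N^3$ steps all tokens have $t<t_0$. Their patterns do not involve the data and exempt no cell, so they neither modify the data nor are disturbed by the cells that are off.

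The sum of $W_c/\Lambda$ over the cells that are off is an integer, at most $N$. It never increases, and as long as it is positive it decreases with probability at least $1/N$ at each step. After $N^3$ steps the configuration is thus w.h.p.\ legal. Its state is $(s_t,x)$, with $t<t_0$ and $x$ within distance $N/\ln^5N$ of $x^0$.

\emph{Intermediate temperatures.} The dynamics may now go forwards or backwards, and may enter predecessors that are not on the orbit of $(s_0,x)$. By Lemma~\ref{lem_landscape}(a,b) the configuration remains legal, and $\Phi^\infty(\bar s,\bar x)=\Phi^\infty(s_0,x)$ at all times.

\emph{Low temperatures.} Take $c$ such that $\tau\ge N^3/\gamma^2$. The schedule ends with at least $\tau\gamma/(\Lambda T_{\rm max})$ sweeps at $T\le\gamma/\Lambda$. As $H$ takes its values in $\gamma\mathbb Z$, w.h.p.\ it never increases during these sweeps. It has $O(N/\gamma)$ possible values. By Lemma~\ref{lem_landscape}(c) and Markov's inequality, a terminal configuration is reached w.h.p.\ within $N^3/\gamma$ steps, well before the end. Leaving the terminal configurations would increase $H$. The final data are therefore those of $\Phi^\infty(s_0,x)$, and Lemma~\ref{lem_program} concludes the proof. \qed

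\medskip

If the bias is not required to be negligible, we may take $V=0$, ignore the battery and start the algorithm from a blank tape. The construction then applies to any in-place algorithm. This proves that (i) implies (ii) in Theorem~\ref{th_main}, for all $k,l\ge3$ and all $u$.

\section{Results for XORSAT and for small $k$}
\label{sec_small}

To prove that (i) implies (iii) it remains to turn an arbitrary in-place algorithm into a descending one.

\subsection{Masking and unmasking}
\label{sec_mask}

Let $t_1,\dots,t_N$ be independent and uniform in $[0,1)$. They are read from a part of $\xi$ that the given algorithm does not use. They will only be compared with multiples of $1/n$, where $n$ is a power of two of order $\ln N$.

Set $\zeta_i=-1$ if $t_i<1/2$ and $\zeta_i=+1$ otherwise. We run the algorithm while storing its $i$-th spin multiplied by $\zeta_i$. Each of the polynomially many stored configurations is uniformly distributed given the instance. By concentration their energies are w.h.p.\ all within $N^{3/5}$ of the same mean. The computation thus proceeds at essentially constant energy, and ends with $(y_i\zeta_i)$, where $y$ is the output.

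To remove the mask, let $x^p$ be $y$ with the spins such that $t_i<p$ reversed. We lower $p$ from $1/2$ to $0$ by steps of $1/n$, each step flipping $O(N/n)$ spins one after the other. Given the instance and $y$, the spins of $x^p$ are independent, with means $\theta y_i$ where $\theta=1-2p$. By concentration it is enough that $\E\,U(x^p)$ be non-increasing in $\theta$, up to $o(N)$.

For XORSAT
\begin{equation}
\E\,U(x^p)=\frac M2-\theta^k\left(\frac M2-U(y)\right)+o(N) \ .
\end{equation}
This is non-increasing if $U(y)\le M/2$. Otherwise we stop without unmasking, which gives an energy at most $U(y)+o(N)$.

For the bicoloring problem, a constraint satisfied by $y$ is violated by $x^p$ with probability $(1-\theta^2)/4$ if $k=3$. If $k=4$ the probability is $(1-\theta^4)/8$ or $(1-\theta^2)^2/8$, according to whether its colors are split $3+1$ or $2+2$. These functions decrease on $[0,1]$, and only $o(N)$ constraints are violated by $y$.

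This proves Theorem~\ref{th_main} for XORSAT and for $k\le4$. Since $x^{1/2}$ is uniform and the estimates are uniform in $y$, it also proves Theorem~\ref{th_paths} for $k\le4$.

\subsection{Solving linear systems in place}

Corollary~\ref{cor_xor} requires an in-place algorithm for XORSAT. We use the register technique of Ben-Or and Cleve~\cite{BC}, applied to blocks of matrices. Closely related trade-offs are given in~\cite{CDS}, with logarithmic factors that we need to avoid.

\begin{lemma}
\label{lem_det}
Fix $\delta>0$. The determinant of a matrix over $\mathbb F_2$ of size at most $N$, whose entries are supplied by a subroutine, can be computed with polynomially many steps and calls, and $\delta N$ bits of memory.
\end{lemma}

\begin{proof}
Consider first a product of $2^j=O(N)$ matrices of size $N+1$. Cut each matrix into $b\times b$ square blocks, padding with zeros, and use three vectors $R_1,R_2,R_3$ of $\lceil(N+1)/b\rceil$ bits. For two blocks $X,Y$ the sequence
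\[
R_3\leftarrow R_3+YR_2 \ ,\quad R_1\leftarrow R_1+XR_3 \ ,\quad R_3\leftarrow R_3+YR_2 \ ,\quad R_1\leftarrow R_1+XR_3
\]
adds $XYR_2$ to $R_1$ and restores $R_3$, whatever the initial contents. A block of the product is a sum of $b$ products of blocks of its two halves. By recursion, permuting the roles of the vectors, it can be applied to $R_2$ with $(4b)^j$ elementary block operations. Starting from $R_1=0$ and a unit vector $R_2$ gives any entry of the product. For constant $b$ this takes polynomial time and $3N/b+O(\ln^2N)$ bits.

By Berkowitz's formula~\cite{Berkowitz}, valid over any commutative ring, the coefficients of the characteristic polynomial are the entries of a product of at most $N$ Toeplitz matrices of size at most $N+1$. Up to signs, their entries are $0$, $1$, diagonal entries of the given matrix, or products $aX^ja'$ with $j<N$, where $X$ is a submatrix, $a$ part of a row and $a'$ part of a column. Two nested uses of the procedure above, with $b>7/\delta$, give the determinant.
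\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_xor}]
Write the instance as $Ay=J$ over $\mathbb F_2$. We first bound the number of linear relations among the rows. The slots of a given set of $\rho M$ rows are attached to a uniform subset of $\rho lN$ slots of the variables. The rows sum to zero if every variable has an even number of such slots. Let $h$ be the binary entropy. A law on $l$-bit words of even weight, with mean density $\rho$, has entropy at most $(l-1)h(\rho)$, since any bit is determined by the others. Counting by empirical laws, the probability that the rows sum to zero is at most $N^{O(1)}e^{-Nh(\rho)}$. There are at most $e^{Mh(\rho)}$ sets of rows of this size, and $M\le N$. The expected number of relations is thus polynomial, and w.h.p.\ the rank of $A$ is $M-O(\ln N)$.

The algorithm scans the rows and keeps the list of those that depend on the previous ones. To test whether a set $I$ of rows is independent, it computes $\det(A_IQ)$ for $N$ uniform $N\times|I|$ matrices $Q$ read from $\xi$. This determinant vanishes if the rows are dependent, and is otherwise non-zero with probability at least $1/4$. For the final set $I$ and a successful $Q$, the vector $y=Q(A_IQ)^{-1}J_I$ violates $O(\ln N)$ equations. By Cramer's rule and Lemma~\ref{lem_det}, any of its coordinates is computable in polynomial time with $\delta N+o(N)$ bits.

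Let $Z$ be the set of variables whose index is the smallest in their ball of radius one. No two of them share a constraint, and $|Z|\ge N/(2kl)$ w.h.p., by concentration. Take $\delta=1/(2kl)$ and use the bits of $Z$ as memory while writing $y$ outside $Z$. Finally give each variable of $Z$ the value that minimizes $U$. The energy is then at most $U(y)$, and Theorem~\ref{th_main} applies.
\end{proof}

\section{Bicoloring at large $k$}
\label{sec_large}

For $k\ge5$ the unmasking of Sec.~\ref{sec_mask} can fail. A constraint with a single spin of one color is violated more often at intermediate noise than at $p=1/2$, and an arbitrary solution may have an excess of such constraints. It may also be magnetized, in which case its noisy versions can lie far above the energy of a random configuration. We correct both effects by operations that preserve the information on $y$, since there is no room to store it elsewhere.

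We set
\begin{equation}
d=2^{1-k}l \ ,\qquad E_0=2^{1-k}M=\frac{dN}k \ ,
\end{equation}
so that a random configuration has energy $E_0+o(N)$. We assume that $d$ exceeds a large absolute constant, which fixes $C_0$. The letter $C$ denotes absolute constants that do not depend on $C_0$. All the estimates below are uniform over the configurations $y$ with $U(y)\le\varepsilon'_NN$, for any given sequence $\varepsilon'_N\to0$. By the global flip symmetry we may assume that $m=\frac1N\sum_iy_i\ge0$.

\subsection{Statistics of the constraints}

\begin{lemma}
\label{lem_types}
W.h.p.\ the following holds for every coloring of the variables with at most four colors. Let $\nu$ be the empirical law of the colors, and $f$ that of the words of $k$ colors read on the constraints. Then $\KL(f\|\nu^{\otimes k})\le2^{2-k}k/d$. Consequently, for every set ${\cal S}$ of words,
\begin{equation}
\left(\sqrt{f({\cal S})}-\sqrt{\nu^{\otimes k}({\cal S})}\right)^2\le2^{2-k}\,\frac kd \ .
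\label{eq_hell}
\end{equation}
\end{lemma}

\begin{proof}
For a fixed coloring, the colors of the slots are independent with law $\nu$, conditioned on having exactly this empirical law. The conditioning event has probability at least $(lN+1)^{-4}$. A given $f$ thus occurs with probability at most $N^{O(1)}e^{-M\,\KL(f\|\nu^{\otimes k})}$. There are $4^N$ colorings and polynomially many $f$, so w.h.p.\ $\KL\le2N/M=2^{2-k}k/d$ for all of them. The left-hand side of (\ref{eq_hell}) is at most the sum over all words of $(\sqrt f-\sqrt{\nu^{\otimes k}})^2$, which is at most $\KL$.
\end{proof}

Applying (\ref{eq_hell}) to $y$ and the two monochromatic words gives $(1+m)^k+(1-m)^k\le4k/d+o(1)$. Hence
\begin{equation}
d\le3k \ ,\qquad m\le\frac{2\ln k}k \ ,
\label{eq_dm}
\end{equation}
and in particular $k$ is large.

Call a minus variable of $y$ \emph{forced} if it belongs to a constraint whose $k-1$ other spins are plus. Give a third color to the minus variables that are not forced. If there were $N/10$ or more of them, the words with one such variable and $k-1$ plus would have $\nu^{\otimes k}$-probability at least $2^{1-k}k/10$ and frequency zero. This contradicts (\ref{eq_hell}) when $d>20$. Therefore at least $0.39N$ variables are forced.

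\subsection{Removing the magnetization}

Let $\delta$ be a power of two with $d^{-5/8}\le k\delta\le2d^{-5/8}$. Put each variable in a set $D$ independently with probability $\delta$, and order the other variables uniformly at random. Both choices are read from fresh parts of $\xi$. The set $D$ is reserved for Sec.~\ref{sec_correct}. We write $D_-$ for the set of its elements that are minus in $y$.

We use the bracketing bijection of~\cite{GK}. Let $n_F=\lfloor mN/2\rfloor$ if $m\ge N^{-1/3}$, and $n_F=0$ otherwise. Consider the walk, started at zero, whose increments are the spins outside $D$ in the chosen order. Repeat $n_F$ times the following operation: flip the plus spin that follows the last minimum of the walk. Each operation lowers the minimum by one and the endpoint by two. The $n_F$ operations are thus possible if the initial endpoint is at least $n_F$, which holds w.h.p.\ when $n_F>0$. Call $F$ the set of flipped variables and $y'$ the resulting configuration. Its magnetization is $o(1)$.

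The position flipped by an operation becomes the first visit to the new minimum, and the later operations act further to the right. Hence $F$ is the set of first visits of the final walk to its $n_F$ lowest levels. Given $n_F$, the spins of $y$ outside $D$ can be recovered from those of $y'$ outside $D$ in logarithmic memory, and the operations can be undone one at a time.

The flipped positions depend only on the sequence of signs. Given $D$, the set $F$ is therefore a uniform subset of size $n_F$ of the plus variables outside $D$. Up to an event of probability $o(1)$, it is a uniform subset of all the plus variables, independent of $D_-$.

\begin{lemma}
\label{lem_yprime}
W.h.p.\ $U(y')\le\frac34E_0$.
\end{lemma}

\begin{proof}
Let $\rho=m/(1+m)$. For a word with $j$ plus spins set $X=\rho^j\,\I[j\ge1]$. With $f,\nu$ the laws associated with $y$, concentration gives $U(y')\le M\,\E_fX+o(N)$. The variational inequality for the relative entropy, together with $e^a-1\le ae^a$, yields
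\[
\E_fX\le\frac{10}k\KL(f\|\nu^{\otimes k})+\E_{\nu^{\otimes k}}\big[Xe^{kX/10}\big] \ .
\]
The first term is at most $(40/d)\,2^{-k}$. In the second one the words with $j=1$ contribute at most
\[
2^{-k}km(1-m)^{k-1}e^{km/10}\le2^{-k}km\,e^{-4km/5}\le0.46\times2^{-k} \ .
\]
Since $\E_{\nu^{\otimes k}}\rho^j=2^{-k}$, the words with $j\ge2$ contribute at most $2^{-k}e^{km^2/10}\le1.01\times2^{-k}$, by (\ref{eq_dm}). Altogether $M\,\E_fX\le0.74E_0$.
\end{proof}

\subsection{Independent noise}

From now on $x^p$ is obtained from $y'$ by reversing the spins with $t_i<p$. Let $n_j$ be the number of constraints with $j$ minus spins in $y'$, and $g_j=(n_j+n_{k-j})/(E_0\binom kj)$. By Lemma~\ref{lem_yprime}, (\ref{eq_hell}) and (\ref{eq_dm}),
\begin{equation}
g_0=g_k\le\frac34 \ ,\qquad|g_j-1|\le Cd^{-1/2}\ \ (1\le j\le k-1) \ ,\qquad|g_j-1|\le Cd^{-3/2}\ \ (3\le j\le k-3) \ .
\label{eq_g}
\end{equation}
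Let $K$ and $K'$ be binomial with parameters $(k,p)$ and $(k-1,p)$. The mean of $U(x^p)$ is $E(p)+o(N)$, with
\begin{equation}
E(p)=E_0\,\E\,g_K \ ,\qquad E'(p)=kE_0\,\E[g_{K'+1}-g_{K'}] \ .
\end{equation}
Define $p_1$ by $(1-p_1)^k=d^{-5/4}$. Then $kp_1\le\frac54\ln d$, and $p_1\le1/4$.

\begin{lemma}
\label{lem_noise}
The function $E$ increases on $[0,p_1]$, and $E(p_1)\le(1-\frac15d^{-5/4})E_0$. On $[p_1,1/2]$ it satisfies $|E(p)-E_0|\le Cd^{-5/4}E_0$.
\end{lemma}

\begin{proof}
For $p\le p_1$ we have $\P(K'=0)\ge d^{-5/4}$ and $\P(K'\le2)\le C\ln^2d\ \P(K'=0)$, while $\P(K'\ge k-3)\le Cd^{-3/2}$. By (\ref{eq_g}),
\[
\frac{E'(p)}{kE_0}\ge\left(\frac14-\frac{C\ln^2d}{\sqrt d}\right)\P(K'=0)-Cd^{-3/2}>0 \ .
\]
The same lower bound, with $K$ in place of $K'$, holds for $1-E(p_1)/E_0$. For $p_1\le p\le1/2$ we have $\P(K=0)\le d^{-5/4}$ and $\P(K\le2)\le Cd^{-5/4}\ln^2d$, and the same bounds hold for $k-K$. The last claim follows from (\ref{eq_g}).
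\end{proof}

It remains to compensate a relative error of order $d^{-5/4}$ on $[p_1,1/2]$. Let $\Delta_i$ be the change of $U$ when the spin $i$ of $x^p$ is flipped, and let $(\Delta_i)_\pm$ be its positive and negative parts.

\begin{lemma}
\label{lem_fields}
For each $p\in[p_1,1/2]$, all but $0.05N$ variables satisfy $\E(\Delta_i)_+\ge\sqrt d/5$ and $\E(\Delta_i)_-\ge\sqrt d/5$, the expectation being over the $t_j$.
\end{lemma}

\begin{proof}
Let $v_i^\pm$ be the expected number of constraints of $i$ whose $k-1$ other spins all equal $\pm1$ in $x^p$. Let $A$ be any set of at least $N/100$ variables. Count the slots occupied by a variable of $A$ such that exactly $j$ of the other slots of the constraint are minus in $y'$, and write this number as $d|A|\binom{k-1}jg_{A,j}$. Then
\[
\sum_{i\in A}v_i^+=d|A|\,\E\,g_{A,K'}+o(N) \ .
\]
Apply (\ref{eq_hell}) to the coloring $(y'_i,\I[i\in A])$, for each of the $k$ positions of the slot. This gives $g_{A,j}\le2$ for $1\le j\le k-2$, and $|g_{A,j}-1|\le C(kd)^{-1/2}\le C/d$ for $2\le j\le k-3$. For $j=0$ the number of slots is at most $kn_0+n_1\le3dN$, so $g_{A,0}\le300$, and likewise for $j=k-1$. The probability that $K'\le1$ or $K'\ge k-2$ is at most $Cd^{-5/4}\ln d$.

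The average of $v_i^+$ over $A$ is thus within $C$ of $d$, and the same holds for $v_i^-$. As $A$ is arbitrary, all but $0.04N$ variables satisfy both $|v_i^+-d|\le C$ and $|v_i^--d|\le C$.

Take such a variable, with no cycle in its ball of radius two. Then $\Delta_i=-x_i^ph_i$, where $h_i$ is independent of $x_i^p$ and is a sum of $l$ independent terms. Each term is $\pm1$ if the other spins of the corresponding constraint all equal $\pm1$, and is zero otherwise. It is non-zero with probability at most $2(1-p)^{k-1}\le1/2$. Hence $|\E h_i|=|v_i^+-v_i^-|\le C$, and the variance $s^2$ of $h_i$ is at least $(v_i^++v_i^-)/2\ge d-C$. Its centered fourth moment is at most $3s^4+4s^2\le4s^4$. H\"older's inequality gives $\E|h_i-\E h_i|\ge s/2$, so $\E(h_i)_\pm\ge s/4-C\ge\sqrt d/5$.
\end{proof}

\subsection{Correcting the energy}
\label{sec_correct}

Call $i\in D$ \emph{active} if it belongs to a constraint whose $k-1$ other variables are outside $D$ and are plus in $y$. This property depends only on the spins of $y$ outside $D$. Active variables are minus in $y$, with at most $U(y)$ exceptions, so their values need not be stored.

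Let $t'_i$ be further independent uniform numbers in $[0,1)$. For $\lambda\in[-1,1]$ define $x^{p,\lambda}$ by flipping in $x^p$ the active variables of $D_-$ such that $t'_i<|\lambda|$ and $\lambda\Delta_i>0$. Let $E(p,\lambda)$ be the mean of $U(x^{p,\lambda})$ over the $t_i$ and $t'_i$. Note that $E(p,0)=E(p)+o(N)$.

\begin{lemma}
\label{lem_handle}
W.h.p., for every multiple $p$ of $1/n$ in $[p_1,1/2]$, the function $E(p,\cdot)$ increases on $[-1,1]$ with slope at least $\frac1{30}d^{-9/8}E_0$.
\end{lemma}

\begin{proof}
At least $0.34N$ forced variables satisfy the bounds of Lemma~\ref{lem_fields}. This set is determined by $y$, $F$ and $p$, so it is independent of $D_-$, and at least $\delta N/3$ of its elements lie in $D$. A forced variable is in $D$ without being active with probability at most $k\delta^2$. By concentration at least $\delta N/4$ elements of the set are active, and for both signs
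\begin{equation}
\sum_{i\in D_-\text{ active}}\E(\Delta_i)_\pm\ge\frac{\delta N\sqrt d}{20}\ge\frac{d^{-9/8}}{20}E_0 \ .
\label{eq_gain}
\end{equation}

Given $x^p$, the eligible variables are flipped independently with probability $|\lambda|$. The derivative with respect to $|\lambda|$ is the expected sum, over these variables, of the change of $U$ caused by flipping $i$ after the other flips. This change can differ from $\Delta_i$ only through the constraints of $i$ that contain another variable of $D_-$ and on which $x^p$ is constant outside $D_-$. Each of them contributes at most $2$ to the difference. If $r_a$ is the number of slots of the constraint $a$ occupied by $D_-$, the slope is thus at least the left-hand side of (\ref{eq_gain}) minus $2Q$, where
\[
Q=\sum_ar_a\,\I[r_a\ge2]\ \P\big(x^p\text{ is constant on the variables of $a$ outside }D_-\big) \ .
\]

For a constraint, consider the expected number of sets of $r$ slots outside which $x^p$ is constant. This is a function of the word read in $y'$, invariant under permutations and under the global flip. All the $g_j$ are at most $2$, so its sum over the constraints is at most twice its value for uniform words, that is $2E_0\binom kr2^r$. Averaging over $D_-$ and using concentration,
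\[
Q\le2E_0\sum_{r\ge2}r\binom kr(2\delta)^r+o(N)\le C(k\delta)^2E_0\le Cd^{-5/4}E_0 \ .
\]
For large $d$ this is much smaller than (\ref{eq_gain}).
\end{proof}

\subsection{The descending path}

We now assemble the descending algorithm. Under the mask of Sec.~\ref{sec_mask} it computes $y$, replaces it by $-y$ if $m<0$, and transforms it into $y'$. This takes place at energy $E_0+o(N)$ and ends at $x^{1/2,0}$.

It then moves on the grid of the $(p,\lambda)$ with mesh $1/n$. W.h.p.\ $U(x^{p,\lambda})=E(p,\lambda)+o(N)$ at all the points of the grid, and the configurations of two neighboring points differ in $O(N/n)$ spins. The algorithm passes from one to the other by updating the spins in the order of their indices. The path has four stages.
\begin{enumerate}
\item Lower $p$ by $1/n$, then move $\lambda$ step by step, downwards if $U>E_0$ and upwards if $U<E_0$, until $U$ reaches or crosses $E_0$. Repeat until $p$ is the smallest grid value in $[p_1,1/2]$. By Lemmas~\ref{lem_noise} and~\ref{lem_handle} the crossing occurs within $[-1,1]$, because $d^{-9/8}/30>Cd^{-5/4}$. Since $E(p,\cdot)$ is monotone, $U=E_0+o(N)$ throughout.
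\item Bring $\lambda$ to $0$. By Lemma~\ref{lem_noise} we have $E(p,0)<E_0$ at this point, so by monotonicity the rise is $o(N)$.
\item Lower $p$ to $0$. The function $E(p)$ decreases, up to $o(N)$, by Lemma~\ref{lem_noise}. This stage ends at $y'$.
\item Undo the flips of $F$. Only minus spins are turned to plus. The number of all-minus constraints cannot increase, and every all-plus constraint is violated by $y$. The rise is at most $U(y)$.
\end{enumerate}
The total rise is $o(N)$. The starting point $x^{1/2,0}$ is uniformly distributed, so this proves Theorem~\ref{th_paths}.

We must finally check that the path can be followed in place. Before leaving the mask, the algorithm sets all the active variables to minus, and it treats them thereafter as elements of $D_-$. This changes neither $F$ nor the set of active variables. It modifies each configuration of the path in $O(U(y))=o(N)$ spins, which does not affect the estimates above.

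During the first three stages the algorithm keeps $n_F$, the two current grid points and the index being updated. With the $t_i$, they allow it to read $y'_i$ for every variable that is not active. From $y'$ outside $D$ it obtains $y$ outside $D$, and hence the active variables, on which $y'$ is minus. It can thus compute any spin of any $x^{p,\lambda}$, by a bounded number of nested subroutines that use logarithmic memory. The last stage inverts the bracketing operations.

We have obtained a descending algorithm that reaches zero energy density. Proposition~\ref{prop_sim} completes the proof of Theorem~\ref{th_main}. \qed

\section{Discussion}
\label{sec_disc}

In the cases covered by Theorem~\ref{th_main}, the best performance of polynomial-time SA over local biases is that of the best in-place algorithm, and it is attained by a bias of size $o(N)$. The strategy of~\cite{BRS} is in this sense complete. The mechanism is however not the one that motivated it, since the gain comes with no change of the free-energy densities.

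Two consequences concern attempts to prove that SA fails. Take a bicoloring ensemble in the range of Theorem~\ref{th_main} that is satisfiable w.h.p. First, suppose that the terms of the bias may consult a table that depends on the whole instance. Our proofs apply unchanged to the algorithm that copies a solution from this table. There is therefore a perturbation of $U$ of size $o(N)$ under which SA reaches zero energy density in polynomial time, and no argument that is insensitive to all such perturbations can establish its failure. Second, if logarithmic space equals NP, the first solution in lexicographic order can be computed in place. A proof that SA fails for every negligible local bias would thus imply ${\rm L}\ne{\rm NP}$.

The results have several limitations. They give no new algorithm for bicoloring, and they do not locate the threshold of in-place algorithms. They concern the energy density, so $o(N)$ constraints may remain violated. They are proved for the regular ensemble, as used in~\cite{BS}, rather than the Erd\H os-R\'enyi one. We have not shown that negligible biases suffice when $k\ge5$ and $l<C_02^k$, a range that includes the values $k=5,6$ simulated in~\cite{BRS}. Finally our landscapes combine walls of height at least $\ln^2N$ with polynomially small slopes, and their range diverges. It remains open whether a bias of bounded range and bounded strength, independent of $N$, can let SA do better in polynomial time than local algorithms do.

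\end{document}
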